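# Maximum Likelihood in Mixed Graphical Models: A Sharp Threshold and a Closed Form

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies two questions about maximum likelihood in the pairwise mixed graphical model with $p$ continuous and $q$ binary variables, when the sample size $n$ is proportional to the number of variables.

First, we ask when the estimator exists. It never exists for $n\le p+q$. We show that it exists with high probability once $n\ge p+q+1$ and $n\ge(1+\epsilon)q$. This is the threshold of the Gaussian model, and half that of node-wise logistic regression. The result covers arbitrarily strong interactions among finitely many binary variables, and weak interactions on an arbitrary graph.

Second, we ask what the estimator is. In the first of these two settings, its error equals the error of the inverse sample covariance matrix, up to a remainder whose Frobenius norm tends to zero. Both errors have norm of order $\sqrt n$. We deduce the bias of the estimator, the limit law of its null edges, and a formula for the likelihood ratio statistic. None of these involves a partition function.

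## 1 Introduction

Pairwise graphical models give a compact description of data with both continuous and discrete variables. The natural way to fit them is maximum likelihood, but the likelihood contains a sum over all states of the discrete variables. For this reason Lee (2015) and Lee and Hastie (2015) turned to the pseudolikelihood and to node-wise regression. They could compare these surrogates with maximum likelihood only on small models, and they noted that classical asymptotics do not explain what happens in finite samples. This leaves open how the maximum likelihood estimator (MLE) behaves when there are about as many variables as observations.

To state the problem, let $z=(x,y)\in\mathbb R^p\times\{\pm1\}^q$ follow the mixed model

$$p(z;\Theta)\propto\exp\left(h^Tz-\tfrac12z^T\Omega z\right),\qquad \Theta=(h,\Omega),\tag{1.1}$$

where $\Omega$ is symmetric, $\Omega_{xx}\succ0$, and $\Omega_{yy}$ has zero diagonal. The case $p=0$ is the Ising model. We observe $n$ independent samples from $\Theta^\star$, and $\hat\Theta$ denotes the unpenalized MLE. Let $\mu,\Sigma$ be the mean and covariance of $z$, and let $\hat\mu,\hat\Sigma$ be their sample versions, with divisor $n$.

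If every variable were Gaussian, the MLE would exist as soon as $n\ge p+q+1$, and it would be a matrix inverse. Write

$$\Gamma(\mu,\Sigma)=(\Sigma^{-1}\mu,\ \Sigma^{-1}),\quad\text{with the diagonal of the $yy$ block set to zero}.$$

With binary variables, the sample moments must instead lie in the interior of the correlation polytope. Membership in this polytope is NP-complete (Pitowsky, 1991), and passing from moments to parameters is hard in the worst case (Montanari, 2015).

We show that for random data these difficulties can disappear. Fix $\epsilon\in(0,1)$ and assume

$$n\ge p+q+1,\qquad q+1\le(1-\epsilon)n.\tag{1.2}$$

When a fixed fraction of the variables is continuous, the first condition implies the second for a suitable $\epsilon$. The conditional law of $x$ given $y$ is unrestricted within (1.1). Our contributions are as follows.

- **Threshold and closed form (Theorem 4.2).** Suppose a fixed number of binary variables have arbitrary interactions and fields, and the rest are marginally independent fair coins. Under (1.2), with high probability the MLE exists and
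$$\big\|(\hat\Theta-\Theta^\star)-\big(\Gamma(\hat\mu,\hat\Sigma)-\Gamma(\mu,\Sigma)\big)\big\|_F\le n^{-1/2}(\log n)^C.\tag{1.3}$$
- **Inference (Corollaries 5.1 and 5.2).** We find the bias on true edges, the limit law on null edges, and the likelihood ratio statistic.
- **Arbitrary graphs (Theorem 6.1).** Condition (1.2) also suffices for existence in every sufficiently weakly coupled model, sparse or dense.

### 1.1 Related Work

Existence of the MLE in a discrete exponential family is a question about the faces of a polytope (Barndorff-Nielsen, 1978; Fienberg and Rinaldo, 2012). Bogdan, Bosy and Skalski (2022) obtain sample size thresholds for several discrete families. To our knowledge, no sharp threshold was known for the Ising or the mixed model.

A second line of work concerns the surrogates. Under independence, a logistic regression needs twice as many observations as covariates (Cover, 1965). For Gaussian covariates, Candès and Sur (2020) show that this threshold grows with the signal, and Sur and Candès (2019) find the bias and variance above it. The joint pseudolikelihood has no maximizer when the samples are strict *local* minima of a quadratic energy. Experiments of Hillar, Sohl-Dickstein and Koepsell (2012) place that transition between $1.5q$ and $1.7q$. Bachschmid-Romano and Opper (2017) study node-wise estimators by the replica method. The MLE fails only when the samples are *global* minima, a condition involving all $2^q$ states.

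Closest to (1.3) is the mean-field literature. Kappen and Rodríguez (1998) proposed the negative inverse covariance as an approximation to the Ising couplings. Sessak and Monasson (2009) refined it by a formal small-correlation expansion, and for a single interacting pair their formula is the one we prove. Banerjee, El Ghaoui and d'Aspremont (2008) use a related log-determinant relaxation. For orthogonally invariant couplings at high temperature, agreement of the Ising and spherical free energies is discussed by Parisi and Potters (1995) and proved by Bhattacharya and Sen (2016). Our result concerns the full vector of moments, needs no rotational invariance, and allows the fitted couplings to have arbitrarily large constant operator norm.

The proof uses three existing ideas:

1. the second moment method, as applied to symmetric perceptrons (Aubin, Perkins and Zdeborová, 2019) and projection pursuit (Montanari and Zhou, 2022);
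2. the Hubbard–Stratonovich decomposition, in the form used by Bauerschmidt and Bodineau (2019);
3. arcsine rounding (Nesterov, 1998).

### 1.2 Outline

Section 2 reduces the problem to an Ising model without fields. Section 3 shows that a model which nearly matches the sample moments is close to the MLE. Section 4 exhibits such a model and proves the main theorem. Section 5 applies it to inference, and Section 6 treats arbitrary graphs. The Appendix proves two moment bounds.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\operatorname{off}(U)$ for $U$ with its diagonal set to zero. The density of $N(0,Q)$ is $N_Q$, and $\phi=N_1$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The symbol $\tilde O$ hides powers of $\log n$. A quantity is *negligible* if it is smaller than every power of $1/n$.

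Under (1.1), the marginal law of $y$ is proportional to $\exp(b^Ty+\frac12y^TJy)$, where

$$J=-\operatorname{off}(\Omega_{yy}-\Omega_{yx}\Omega_{xx}^{-1}\Omega_{xy}),\qquad b=h_y-\Omega_{yx}\Omega_{xx}^{-1}h_x.\tag{2.1}$$

Let $d=q+1$ and $v=\sigma\cdot(1,y)$, where $\sigma$ is an independent fair sign. We index $v$ by $0,\dots,q$. Its law is

$$\nu_K(v)\propto e^{v^TKv/2},\qquad K=\begin{pmatrix}0&b^T\\ b&J\end{pmatrix}.$$

Put $m(K)=\mathbb E_{\nu_K}vv^T$. Let $V$ be the $n\times d$ matrix of samples of $v$, let $S=V^TV/n$, and let $S^\star=m(K^\star)$. The MLE $\hat K$ based on the binary variables minimizes

$$L(K)=\log\sum_{v\in\{\pm1\}^d}e^{v^TKv/2}-\tfrac12\langle K,S\rangle$$

over symmetric matrices with zero diagonal. This function is strictly convex, and equals the average negative log-likelihood plus $\log2$.

**Lemma 2.1.** *If $n\le p+q$, then $\hat\Theta$ does not exist. If $n\ge p+q+1$, then almost surely $\hat\Theta$ exists if and only if $\hat K$ does. In that case the left side of (1.3) is at most*

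$$\|\hat K-K^\star+\operatorname{off}(S^{-1}-S^{\star-1})\|_F.$$

*Proof.* If $n\le p+q$, some nonconstant affine function $\ell$ vanishes on the sample. Multiply any density (1.1) by $e^{-\ell^2}$ and renormalize. The result is in the model and has strictly larger likelihood.

In general, the likelihood is the product of the likelihood of $y$ and that of a Gaussian regression of $x$ on $y$, and the two sets of parameters vary independently. If $\hat K$ exists, then $S$ is nonsingular by the argument just given. For $n\ge p+q+1$, the regression then almost surely has an MLE.

This regression is the one fitted by the fully Gaussian model. So $\hat\Theta$ and $\Gamma(\hat\mu,\hat\Sigma)$ share the blocks $\Omega_{xx},\Omega_{xy},h_x$. By block inversion, (2.1) maps $\Gamma(\hat\mu,\hat\Sigma)$ to $K=-\operatorname{off}(S^{-1})$. The remaining entries of $\hat\Theta-\Gamma(\hat\mu,\hat\Sigma)$ are therefore those of $\hat K+\operatorname{off}(S^{-1})$, up to fixed signs. The same identity holds for the population quantities, and we subtract the two. ∎

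## 3 Perturbing the Moments of an Ising Model

In this section, we show that the moments of an Ising model can be moved in every direction at a cost that does not depend on the dimension. No mixing or high-temperature condition is needed.

**Lemma 3.1.** *Suppose $\|K\|\le M$ and $\|m(K)\|\le M$. There are $c_0,C_0>0$, depending only on $M$, with the following property. For every symmetric $\Delta$ with zero diagonal and $\|\Delta\|\le c_0$, some law $\nu'$ on $\{\pm1\}^d$ satisfies*

$$\mathbb E_{\nu'}vv^T=m(K)+\Delta,\qquad \mathrm{KL}(\nu'\,\|\,\nu_K)\le C_0\|\Delta\|_F^2.$$

*Proof.* Let $R=K+(M+1)I\succ0$. Draw $v\sim\nu_K$ and then $\lambda\sim N(Rv,R)$. Given $\lambda$, the law of $v$ is proportional to $e^{\lambda^Tv}$. Its coordinates are thus independent with means $\tanh\lambda_j$.

The quantity $\mathbb E\lambda_j^2=(R\,m(K)R+R)_{jj}$ is bounded in terms of $M$. Choose $H=H(M)$ so that $\mathbb P(|\lambda_j|>H)\le1/6$ for every $j$. Define

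$$\chi_j=\mathbf 1\{|\lambda_j|\le H\},\qquad P_{jk}=\mathbb E\chi_j\chi_k\ge\tfrac23,\qquad\gamma=1-\tanh H.$$

With $\Pi=\operatorname{diag}(1-\chi)$ and $\circ$ the entrywise product, every matrix $U$ satisfies

$$U-P\circ U=\mathbb E[\Pi U+U\Pi-\Pi U\Pi].$$

Each of the three expectations has norm at most $\|U\|/6$. For the last one, this follows from Cauchy–Schwarz and $\mathbb E|\Pi w|^2\le|w|^2/6$. Hence the matrix $U_{jk}=\Delta_{jk}/P_{jk}$ has $\|U\|\le2\|\Delta\|$.

Set $B_{jk}=\sin(\pi U_{jk}/(2\gamma^2))$. The operator norm is submultiplicative for entrywise products, so $\|B\|\le\sinh(\pi\|\Delta\|/\gamma^2)\le1/2$ when $c_0$ is small. Also $\|B\|_F\le C\|\Delta\|_F$.

Draw $\lambda$ from its marginal law and, independently, $\zeta\sim N(0,I+B)$. Then draw independent signs $v_j$ with means $\tanh\lambda_j+\gamma\chi_j\operatorname{sign}\zeta_j$. Call the resulting law $\nu'$. For $j\ne k$,

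$$\mathbb E_{\nu'}v_jv_k=m(K)_{jk}+\gamma^2P_{jk}\tfrac2\pi\arcsin B_{jk}=m(K)_{jk}+\Delta_{jk}.$$

The same construction with $\zeta\sim N(0,I)$ produces $\nu_K$. By the data processing inequality and $\operatorname{tr}B=0$,

$$\mathrm{KL}(\nu'\|\nu_K)\le-\tfrac12\log\det(I+B)\le\tfrac12\|B\|_F^2.\qquad∎$$

**Corollary 3.2.** *Let $K_0$ satisfy the assumptions of Lemma 3.1, and suppose $\|m(K_0)-S\|_F\le\tau$ with $0<\tau\le c_0/2$. Then $\hat K$ exists, and*

$$\|\hat K-K_0\|_F\le8C_0\tau,\qquad 0\le L(K_0)-L(\hat K)\le4C_0\tau^2.$$

*Proof.* Let $U\ne0$ be symmetric with zero diagonal, and apply Lemma 3.1 with $\Delta=S-m(K_0)+\tau U/\|U\|_F$. The Gibbs variational inequality gives

$$L(K_0+U)-L(K_0)=\log\mathbb E_{\nu_{K_0}}e^{v^TUv/2}-\tfrac12\langle U,S\rangle\ge\tfrac\tau2\|U\|_F-4C_0\tau^2.$$

All three claims follow. ∎

## 4 A Closed Form for the Maximum Likelihood Estimator

In this section and the next, we make the following assumption on the marginal law of $y$.

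**Assumption S.** The vector $(y_1,\dots,y_s)$ follows a fixed Ising model with arbitrary interactions and fields. The variables $y_{s+1},\dots,y_q$ are fair coins, independent of it and of each other.

We allow $s=0$. Constants may depend on $\epsilon$ and on this fixed model. Let $A=\{0,\dots,s\}$, let $\omega$ be the law of $v_A$, and put $G=S^\star_{AA}$ and $\kappa=q/n$. The matrix $V_A$ and the other columns of $V$ are mutually independent.

We first record that $S$ is well conditioned. Let $B$ be a set of columns of fixed size that is independent of the others, and let $P_B$ project onto the orthogonal complement of the others. Given $P_B$, the Schur complement $V_B^TP_BV_B/n$ has mean $S^\star_{BB}\operatorname{tr}(P_B)/n$, and its entries have variance $O(1/n)$. Hence, when the other columns have full rank w.h.p.,

$$V_B^TP_BV_B/n=(1-\kappa)S^\star_{BB}+o_P(1).\tag{4.1}$$

An $n\times k$ matrix of independent signs with $k\le(1-\epsilon)n$ has all its singular values in $[c\sqrt n,C\sqrt n]$ w.h.p. (Rudelson and Vershynin, 2009). Together with (4.1) for $B=A$, this shows that $cI\preceq S\preceq CI$ w.h.p.

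Our candidate for the MLE is

$$K_0=K^\star+\operatorname{off}(S^{\star-1}-S_\eta^{-1}),\qquad S_\eta=S+\eta I,\qquad\eta=\frac{(\log n)^6}{n}.$$

Its probabilities $\nu_{K_0}(v)$ are proportional to the terms of the sum

$$Z=\sum_vc(v)N_{S_\eta}(v),\qquad c(v)=(2\phi(1))^{-(q-s)}\,\frac{\omega(v_A)}{N_G(v_A)}.$$

The main step is that this model reproduces the sample moments.

**Lemma 4.1.** *Under (1.2) and Assumption S, w.h.p. $\|m(K_0)-S\|_F=\tilde O(n^{-1/2})$. Moreover,*

$$Z=e^{\kappa/2}(1+\kappa)^{-1/2}+o_P(1).$$

We derive the main theorem first and then prove the lemma.

**Theorem 4.2.** *If $n\le p+q$, the MLE does not exist. Under (1.2) and Assumption S, with high probability it exists and*

$$\big\|(\hat\Theta-\Theta^\star)-\big(\Gamma(\hat\mu,\hat\Sigma)-\Gamma(\mu,\Sigma)\big)\big\|_F\le n^{-1/2}(\log n)^C.$$

*In particular, if $s=0$, then $\|\hat\Theta-\Gamma(\hat\mu,\hat\Sigma)\|_F\to0$ in probability.*

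*Proof.* By Lemma 4.1 and the bounds on $S$, w.h.p. $K_0$ satisfies the assumptions of Corollary 3.2, with $M$ constant and $\tau=\tilde O(n^{-1/2})$. So $\hat K$ exists and $\|\hat K-K_0\|_F=\tilde O(n^{-1/2})$. Also $\|S_\eta^{-1}-S^{-1}\|_F\le C\eta\sqrt d=\tilde O(n^{-1/2})$. Now apply Lemma 2.1. When $s=0$ we have $K^\star=0$ and $S^\star=I$, so $\Theta^\star=\Gamma(\mu,\Sigma)$. ∎

*Proof of Lemma 4.1.* We write the moment error as the integral of a product over the columns of $V$. The columns are independent, so its second moment factorizes.

**Step 1: an integral representation.** Define

$$\psi(u)=\frac{N_\eta(u-1)+N_\eta(u+1)}{2\phi(1)},\qquad\psi_A(u)=\sum_{v\in\{\pm1\}^A}\frac{\omega(v)}{N_G(v)}N_{\eta I}(u-v),$$

$$\Phi(u)=\psi_A(u_A)\prod_{j\notin A}\psi(u_j)=\sum_vc(v)N_{\eta I}(v-u).$$

Let $g\sim N(0,I_n)$ be independent of the data, and let $u=V^Tg/\sqrt n$. Given $V$, we have $u\sim N(0,S)$. Therefore $Z=\mathbb E_g\Phi(u)$, and

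$$D:=\mathbb E_g\nabla^2\Phi(u)=\sum_vc(v)\nabla^2N_{S_\eta}(v)=Z\,S_\eta^{-1}\big(m(K_0)-S_\eta\big)S_\eta^{-1}.\tag{4.2}$$

**Step 2: discarding atypical $g$.** Let $g'$ be an independent copy of $g$, and let $u'=V^Tg'/\sqrt n$. Averaging over a single column $j\notin A$, put

$$a(g)=\mathbb E_V\psi(u_j),\qquad\Psi(g,g')=\mathbb E_V\psi(u_j)\psi(u_j').$$

Let $\mathcal G=\{g:\max_i|g_i|\le\log^2n\}$. Let $\mathcal T$ be the set of $(g,g')\in\mathcal G^2$ for which every average $n^{-1}\sum_ig_i^k(g_i')^l$ with $k+l\le4$ is within $n^{-1/2}\log^{11}n$ of its Gaussian expectation. Conditioning on $\mathcal G^2$ changes these expectations negligibly. So Gaussian tails and Hoeffding's inequality give

$$\mathbb P(\mathcal G^c)\le e^{-c\log^4n},\qquad\mathbb P(\mathcal G^2\setminus\mathcal T)\le e^{-c\log^6n}.$$

With $\bar n=(1-\epsilon/2)n$, Lemma A.4 shows that

$$\mathbb E\,a^{\bar n}\le e^{C\log^2n},\qquad\mathbb E[\Psi^{\bar n};\mathcal G^2]\le e^{C\log^4n}.$$

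Since $q/\bar n\le1-\epsilon/2$, Hölder's inequality shows that

$$\mathbb E[a^l;\mathcal T^c]\quad\text{and}\quad\mathbb E[\Psi^l;\mathcal G^2\setminus\mathcal T]\quad\text{are negligible, uniformly in }0\le l\le q.\tag{4.3}$$

Define $Z^\circ$ and $D^\circ$ by restricting the integrals for $Z$ and $D$ to $g\in\mathcal G$. The functions $\psi,\psi_A$ and their first two derivatives are bounded by $n^C$. By (4.3), $\mathbb E|Z-Z^\circ|$ and $\mathbb E\|D-D^\circ\|_F$ are negligible.

By Fubini's theorem, $\mathbb E(Z^\circ)^2$ and $\mathbb E(D^\circ_{jk})^2$ are integrals over $\mathcal G^2$ of a product, with one factor for $A$ and one for each other column. By (4.3), restricting these integrals to $\mathcal T$ changes them negligibly. The same applies to $\mathbb EZ^\circ$.

**Step 3: the factors on $\mathcal T$.** We have

$$\psi_A(u)=\int e^{i\xi^Tu-\eta|\xi|^2/2}\theta(\xi)\,d\xi,\qquad\theta(\xi)=(2\pi)^{-|A|}\sum_v\frac{\omega(v)}{N_G(v)}e^{-i\xi^Tv},$$

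and $\theta$ is bounded. For a multi-index $\alpha$, Fourier inversion gives

$$\int\xi^\alpha\theta(\xi)e^{-\xi^TG\xi/2}d\xi=i^{|\alpha|}\sum_v\omega(v)\frac{\partial^\alpha N_G(v)}{N_G(v)}=\begin{cases}1,&|\alpha|=0,\\0,&|\alpha|=1,2,3.\end{cases}\tag{4.4}$$

The odd cases vanish because $\omega$ is symmetric. The case $|\alpha|=2$ vanishes because $\omega$ has second moment $G$. The same formulas hold for $\psi$, with $G=1$ and $\omega$ uniform. There the integral for $\alpha=4$ equals $\phi^{(4)}(1)/\phi(1)=-2$.

Each factor in Step 2 is, up to sign, an integral of $\theta(\xi)\theta(\xi')\hat f(\xi,\xi')$ times a monomial recording the derivatives. Here

$$\hat f(\xi,\xi')=e^{-\eta|\bar\xi|^2/2}\prod_{i=1}^n\hat\omega\Big(\frac{g_i\xi+g_i'\xi'}{\sqrt n}\Big),\qquad\bar\xi=(\xi,\xi'),$$

and $\hat\omega(w)=\mathbb E_\omega\cos(w^Tv)$, which equals $\exp(-w^TGw/2+O(|w|^4))$ near zero.

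On $\mathcal T$, we have $|\hat f|\le e^{-c|\bar\xi|^2}$ for $|\bar\xi|\le c\sqrt n/\log^2n$. Beyond that radius we use $|\hat f|\le e^{-\eta|\bar\xi|^2/2}$. By the choice of $\eta$, the whole region $|\bar\xi|>\log n$ contributes negligibly.

Consider a single column, for which $\hat\omega=\cos$. Let $W$ be the Gram matrix of $g/\sqrt n$ and $g'/\sqrt n$. Put $\Delta=W+(\eta-1)I=\tilde O(n^{-1/2})$, and call its diagonal entries $\delta,\delta'$. Since $\log\cos w=-w^2/2-w^4/12+O(w^6)$, for $|\bar\xi|\le\log n$ we get

$$\hat f=e^{-|\bar\xi|^2/2}\Big[1-\tfrac12\bar\xi^T\Delta\bar\xi+\tfrac18(\bar\xi^T\Delta\bar\xi)^2-\frac{|\bar\xi|^4}{4n}+\tilde O(n^{-3/2})\Big].$$

We integrate using (4.4), setting $\xi'=0$ to treat $a$. This yields

$$a=1-\frac{\delta^2}4+\frac1{2n}+\tilde O(n^{-3/2}),\qquad\Psi=1-\frac{\delta^2+\delta'^2}4+\frac1n+\tilde O(n^{-3/2}).\tag{4.5}$$

Differentiating both copies of $\psi$ multiplies the integrand by $-\xi\xi'$. Every monomial $\xi^k\xi'^l$ then has $k,l\ge1$ and $k+l\le6$. One of $k,l$ lies in $\{1,2,3\}$, so the monomial integrates to zero. Thus

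$$\mathbb E_V\psi'(u_j)\psi'(u_j')=\tilde O(n^{-3/2}).\tag{4.6}$$

For the block $A$, a shorter expansion suffices:

$$\hat f=e^{-(\xi^TG\xi+\xi'^TG\xi')/2}\big[1+Q_2(\bar\xi)+\tilde O(n^{-1})\big],$$

where $Q_2$ is a quadratic form with coefficients $\tilde O(n^{-1/2})$. By (4.4) and the same count of degrees, the factor for $A$ is $1+\tilde O(n^{-1})$ when $\psi_A$ is not differentiated. It is $\tilde O(n^{-1})$ when each copy is differentiated once, or each copy twice.

**Step 4: conclusion.** By (4.5), $a^l$ and $\Psi^l$ are bounded on $\mathcal T$ for $l\le n$. The variables $\sqrt n\,\delta$ and $\sqrt n\,\delta'$ are independent and converge in law to $N(0,2)$. Hence

$$\mathbb EZ^\circ=e^{\kappa/2}(1+\kappa)^{-1/2}+o(1),\qquad\mathbb E(Z^\circ)^2=e^{\kappa}(1+\kappa)^{-1}+o(1).$$

This proves the claim about $Z$. In particular, $Z\ge1/2$ w.h.p.

For $j\ne k$, Step 3 shows that $\mathbb E(D_{jk}^\circ)^2$ is $\tilde O(n^{-3})$, $\tilde O(n^{-5/2})$ or $\tilde O(n^{-1})$, according as zero, one or two of the indices lie in $A$. Summing and applying Markov's inequality, $\|\operatorname{off}(D)\|_F=\tilde O(n^{-1/2})$ w.h.p.

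Let $E=m(K_0)-S_\eta$, whose diagonal entries all equal $-\eta$. By (4.2),

$$\frac{\|E\|_F^2}{\|S_\eta\|^2}\le\langle E,S_\eta^{-1}ES_\eta^{-1}\rangle=\frac{\langle E,\operatorname{off}(D)\rangle}{Z}-\eta\operatorname{tr}(S_\eta^{-1}ES_\eta^{-1}).$$

W.h.p. the right side is at most $\|E\|_F\,(2\|\operatorname{off}(D)\|_F+C\eta\sqrt d)$. So $\|E\|_F=\tilde O(n^{-1/2})$, and the same holds for $m(K_0)-S=E+\eta I$. ∎

## 5 Application to Inference for the Graph

Theorem 4.2 turns questions about the MLE into questions about a sample covariance matrix.

### 5.1 Edge Estimates

**Corollary 5.1.** *Suppose Assumption S holds, $p=0$, and $q/n\to\kappa\in(0,1)$. For distinct $j,k>s$,*

$$\sqrt n\,\hat J_{jk}\ \xrightarrow{d}\ N\big(0,(1-\kappa)^{-3}\big).$$

*For distinct $j,k\in\{1,\dots,s\}$,*

$$\hat J_{jk}\ \xrightarrow{P}\ J^\star_{jk}-\frac{\kappa}{1-\kappa}(\Sigma^{-1})_{jk}.$$

*Proof.* We have $(S^{-1})_{BB}=(V_B^TP_BV_B/n)^{-1}$. The second claim follows from (4.1) with $B=A$ and Theorem 4.2.

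For the first claim, take $B=\{j,k\}$. By (4.1), $|P_BV_k|^2/n\to1-\kappa$ in probability, and $\mathbb E\sum_i(P_BV_k)_i^4\le3n$. Lyapunov's theorem, applied given all columns but $V_j$, shows that $V_j^TP_BV_k/\sqrt n\to N(0,1-\kappa)$. Inverting the $2\times2$ matrix gives the stated limit for $-\sqrt n(S^{-1})_{jk}$. By exchangeability of the variables outside $A$, the $(j,k)$ entry of the remainder in Theorem 4.2 is $\tilde O(n^{-3/2})$ w.h.p. ∎

Classical theory predicts variance one on a null edge. At $n=2q$ the true variance is eight. A lone edge of strength $t$, with no fields, is estimated as

$$t+\frac{\kappa}{2(1-\kappa)}\sinh 2t.$$

The bias grows exponentially in $t$, yet the existence threshold does not depend on $t$.

### 5.2 Testing the Independence Model

Let $\Lambda$ be twice the log-likelihood ratio of (1.1) against the model with no edges. Let $\hat R$ be the sample correlation matrix of all $p+q$ variables.

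**Corollary 5.2.** *Under (1.2) and Assumption S with $s=0$,*

$$\Lambda/n=-\log\det\hat R+\log(1+q/n)-q/n+o_P(1).$$

*Proof.* Adding a diagonal matrix to $K$ does not change the formula for $L(K)$. So the definition of $Z$ gives

$$L(K_0)=d\log2+\log Z+\tfrac12\big(\log\det S_\eta+\operatorname{tr}(S_\eta^{-1}S)-d\big).$$

W.h.p. the bracket is $\log\det S+O(d\eta^2)$, and $\det S=\det\hat\Sigma_{yy}$. By Corollary 3.2, $L(\hat K)=L(K_0)+o_P(1)$.

In the model with no edges, $y_j$ contributes $\log2+\frac12\log(1-\bar y_j^2)+O(\bar y_j^4)$ to the minimized average negative log-likelihood. Here $\bar y_j$ is its sample mean, and $\sum_j\bar y_j^4=o_P(1)$. The continuous variables contribute their usual Gaussian terms in both models. Subtracting gives $\Lambda/n=-\log\det\hat R-2\log Z+o_P(1)$, and Lemma 4.1 evaluates $Z$. ∎

The first term is the Gaussian statistic. Discreteness shifts it by an explicit constant.

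## 6 Extension to Arbitrary Graphs

The radius $c_0$ in Lemma 3.1 is measured in operator norm. This lets us transfer existence to models in which every binary variable interacts. Examples include bounded-degree graphs and the Sherrington–Kirkpatrick model at high enough temperature.

**Theorem 6.1.** *For every $\epsilon\in(0,1)$ there is $\beta>0$ with the following property. Suppose (1.2) holds, and the marginal law of $y$ satisfies $\|J^\star\|\le\beta$ and $\max_j|\mathbb Ey_j|\le\beta$. Then the MLE exists with high probability, uniformly over all such models.*

*Proof.* Take $\beta\le1/4$, and write $\mu_y=\mathbb Ey$. We couple the $n\times q$ data matrix $Y$ with a matrix $Y^0$ of independent fair signs.

Let $R=(J^\star+\beta I)^{1/2}$, and let $\zeta$ have density proportional to

$$e^{-|\zeta|^2/2}\prod_j\cosh\big(b^\star_j+(R\zeta)_j\big).$$

Drawing conditionally independent signs with mean vector $t=\tanh(b^\star+R\zeta)$ produces the law of $y$. We realize them as $y_j=\operatorname{sign}(t_j+U_j)$, with the $U_j$ independent and uniform on $[-1,1]$. Put $y_j^0=\operatorname{sign}(U_j)$. Do this independently for each sample, and let $T$ be the matrix with rows $t$.

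The law of $\zeta$ is $\frac12$-strongly log-concave, and $t$ is a $\sqrt{2\beta}$-Lipschitz function of $\zeta$. Hence every unit projection of $t-\mu_y$ is subgaussian with variance parameter $4\beta$ (Ledoux, 2001). A net argument gives $\|T-\mathbf 1\mu_y^T\|\le C\sqrt{\beta n}$ w.h.p. On this event, every row sum and column sum of $|T_{ij}|$ is at most $C\sqrt\beta\,n$.

Given $T$, the matrix $N=Y-Y^0-T$ has independent, centered, bounded entries. Their second and fourth moments are at most $C|T_{ij}|$. The inequality of Latała (2005) states that

$$\mathbb E\|N\|\le C\Big[\max_i\Big(\sum_j\mathbb EN_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EN_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EN_{ij}^4\Big)^{1/4}\Big].$$

This is at most $C\beta^{1/8}\sqrt n$. By Talagrand's inequality for convex Lipschitz functions (Ledoux, 2001), $\|N\|$ obeys a bound of the same form w.h.p. Therefore

$$\tilde Y=\frac{Y-\mathbf 1\mu_y^T}{1-2\beta}\quad\text{satisfies}\quad\|\tilde Y-Y^0\|\le C\beta^{1/8}\sqrt n\quad\text{w.h.p.}$$

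Let $S^0$ be the Gram matrix of $[\mathbf 1,Y^0]/\sqrt n$. Let $\tilde S$ be that of $[\mathbf 1,\tilde Y]/\sqrt n$, with its diagonal reset to one. Then $\|\tilde S-S^0\|\le C\beta^{1/8}$ w.h.p.

Apply Lemma 4.1 to $Y^0$ with $s=0$, and then apply Lemma 3.1. The resulting radius $c_0$ depends only on $\epsilon$. So for $\beta$ small, w.h.p. $\tilde S$ is the second moment matrix of some random $v\in\{\pm1\}^d$.

Given $v$, draw independent signs $y_j'$ with means $(\mu_y)_j+(1-2\beta)v_0v_j$. These means lie in $[-1+\beta,1-\beta]$, so $y'$ has full support. By construction, its first and second moments are the sample moments of $Y$. The sample moments thus lie in the interior of the convex support of the sufficient statistic, and $\hat K$ exists (Barndorff-Nielsen, 1978). Lemma 2.1 completes the proof. ∎

## 7 Conclusion

In the settings we studied, maximum likelihood in the mixed model needs asymptotically no more observations than in the Gaussian model. It therefore exists over a range of sample sizes in which node-wise logistic regression does not. Under Assumption S, its error is given by a single matrix inverse, to a precision fine enough for inference on individual edges.

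Three questions remain open.

1. We proved the closed form only under Assumption S. For general graphs we proved existence, with a coupling strength $\beta$ that depends on $\epsilon$.
2. In the purely binary model, we did not decide what happens when $n=q+o(q)$.
3. Lemma A.2 is specific to fair binary variables. Models with many strongly unbalanced or multi-level variables may have a different threshold.

## Appendix: Moment Bounds

Throughout, $\bar n=(1-\epsilon/2)n$, $\eta=(\log n)^6/n$, $1\le t\le2\log^2n$, and $n$ is large. Let $\mathcal I(x)=x-1-\log x$.

### A.1 A Local Limit Bound

**Lemma A.1.** *Let $k\in\{1,2\}$, and take at most $n$ vectors $w_i\in\mathbb R^k$ with $|w_i|\le t/\sqrt n$. Put $Q=\eta I+\sum_iw_iw_i^T$. Let $f$ be the density of $\sum_i\sigma_iw_i$ plus an independent $N(0,\eta I)$ vector, where the $\sigma_i$ are independent fair signs. Then*

$$f\le N_Q+C(\det Q)^{-1/2}\,\frac{t^2}n\operatorname{tr}Q^{-1}.$$

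*Proof.* For $|x|\le1$ we have $e^{-x^2/2-x^4}\le\cos x\le e^{-x^2/2}$. Hence, for $|\xi|\le\sqrt n/t$,

$$\big|\hat f(\xi)-e^{-\xi^TQ\xi/2}\big|\le e^{-\xi^TQ\xi/2}\sum_i(w_i^T\xi)^4\le\frac{t^2}n\operatorname{tr}(Q^{-1})\,(\xi^TQ\xi)^2e^{-\xi^TQ\xi/2}.$$

This integrates to the stated error term. For larger $|\xi|$, both transforms are at most $e^{-\eta|\xi|^2/2}$ in absolute value, and their integrals are negligible. Since $\|Q\|\le t^2+1$, the error term absorbs them. ∎

### A.2 Two Inequalities

The following inequalities are what allow the proof to reach every ratio $n/q>1$.

**Lemma A.2.** *(a) For a positive definite $2\times2$ matrix $Q$,*

$$\frac14\sum_{v\in\{\pm1\}^2}e^{-v^TQ^{-1}v/2}\le\frac{\operatorname{tr}Q}{2e}.$$

*(b) For $r>0$ and $w\in\mathbb R$,*

$$\frac12\left(e^{-(1-w)^2/(2r)}+e^{-(1+w)^2/(2r)}\right)\le\sqrt{\frac{r+w^2}{e}}.$$

*Proof.* We use $e^{-1/x}\le x/e$ for $x>0$.

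(a) Cauchy–Schwarz gives $v^TQ^{-1}v\ge4/(v^TQv)$. So each exponential is at most $v^TQv/(2e)$. Now average over $v$.

(b) Put $\ell=r^{-1/2}$ and $b=|w|\ell$. The claim becomes

$$\ell e^{-(\ell-b)^2/2}+\ell e^{-(\ell+b)^2/2}\le2\sqrt{(1+b^2)/e}.$$

Write $b=x^{-1/2}-x^{1/2}$ with $x\in(0,1]$. Over $\ell>0$, the first term is largest at $\ell=x^{-1/2}$ and the second at $\ell=x^{1/2}$. After multiplying by $\sqrt{ex}$, it suffices to show that

$$e^{(1-x)/2}+xe^{(1-1/x)/2}\le2\sqrt{1-x+x^2}.$$

Let $u=1-x$. Then $e^{u/2}\le1+u/2+u^2/6$, and $e^{(1-1/x)/2}\le\sqrt x\le1-u/2$. So the left side is at most $2-u+\frac23u^2$. The square of this is at most $(2-u)^2+\frac83u^2$, while the square of the right side is $(2-u)^2+3u^2$. ∎

### A.3 Integrating the Bounds

For a constant $C_1$, define

$$F(x)=\frac{\bar n}2\,\mathcal I(x+\eta)+\frac{C_1t^2}{x+\eta},\qquad x\ge0.$$

**Lemma A.3.** *Let $k\in\{1,2\}$, and let $nW$ be the Gram matrix of $k$ independent $N(0,I_n)$ vectors. Then $\mathbb E\exp\operatorname{tr}F(W)\le e^{Ct^2}$.*

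*Proof.* We claim that

$$F(x)\le\frac{\bar n}2(1+\epsilon/4)\,\mathcal I(x)+Ct^2.$$

For $x\le1/2$, this follows from $\mathcal I(x+\eta)\le\mathcal I(x)$ and $t^2/\eta=o(n)$. For $x>1/2$, convexity gives

$$\mathcal I(x+\eta)\le\mathcal I(x)+\eta\min\{1,|x-1|\}+\eta^2\le(1+\epsilon/4)\mathcal I(x)+C\eta^2,$$

where we used $\mathcal I(x)\ge c\min\{1,(x-1)^2\}$. Since $n\eta^2\to0$, the claim follows.

The Wishart density of $W$ is $c_n(\det W)^{-(k+1)/2}e^{-n\operatorname{tr}\mathcal I(W)/2}$. This formula defines a density for every real $n>1$, and Stirling's formula gives $c_n\asymp n^{k(k+1)/4}$. Because $\bar n(1+\epsilon/4)\le(1-\epsilon/4)n$, the expectation is at most $e^{Ct^2}c_n/c_{\epsilon n/4}$. The last ratio is bounded. ∎

**Lemma A.4.** *With $a$, $\Psi$ and $\mathcal G$ as in the proof of Lemma 4.1,*

$$\mathbb E[\Psi^{\bar n};\mathcal G^2]\le e^{C\log^4n},\qquad\mathbb E\,a^{\bar n}\le e^{C\log^2n}.$$

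*Proof.* On $\mathcal G^2$, apply Lemma A.1 with $w_i=(g_i,g_i')/\sqrt n$ and $t=2\log^2n$. Then $Q=W+\eta I$ and $\Psi=(2\phi(1))^{-2}\sum_{v\in\{\pm1\}^2}f(v)$. Lemma A.2(a) gives

$$\Psi\le(\det Q)^{-1/2}\Big(\frac{\operatorname{tr}Q}2+\frac{Ct^2}n\operatorname{tr}Q^{-1}\Big).$$

Applying $x\le e^{x-1}$ to the bracket yields $\Psi^{\bar n}\le\exp\operatorname{tr}F(W)$ for $C_1$ large enough. Lemma A.3 proves the first bound.

For the second bound, take $t=\log n$ and let $B=\{i:|g_i|>t\}$. Put

$$x_B=\frac1n\sum_{i\notin B}g_i^2,\qquad r=x_B+\eta,\qquad w=\frac1{\sqrt n}\sum_{i\in B}\sigma_ig_i.$$

Condition on $w$, apply Lemma A.1 to the coordinates outside $B$, and use Lemma A.2(b). This gives

$$a\le r^{-1/2}\Big(\mathbb E_\sigma\sqrt{r+w^2}+\frac{Ct^2}{nr}\Big)\le r^{-1/2}\Big(\frac{1+r+|g_B|^2/n}2+\frac{Ct^2}{nr}\Big).$$

Therefore

$$a^{\bar n}\le e^{F(x_B)}\prod_{i\in B}e^{(1-\epsilon/2)g_i^2/2}.$$

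Now fix a deterministic set $B$. The event $\max_{i\in B}|g_i|\le1/n$ is independent of $x_B$ and has probability at least $(2n)^{-|B|}$. Since $F$ is $n^2$-Lipschitz, on this event $F(x_B)\le F(|g|^2/n)+1$. Lemma A.3 then gives

$$\mathbb Ee^{F(x_B)}\le(2n)^{|B|}e^{Ct^2}.$$

Also $\mathbb E[e^{(1-\epsilon/2)g_1^2/2};|g_1|>t]\le e^{-ct^2}$. Summing over the possible values of $B$,

$$\mathbb E\,a^{\bar n}\le e^{Ct^2}\big(1+2ne^{-ct^2}\big)^n\le2e^{Ct^2}.\qquad∎$$
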